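# Axiomatizing Multi-Agent Only Knowing with Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Lakemeyer axiomatized propositional multi-agent only knowing with the help of a validity operator. Later systems drop the operator, but use consistency tests as side conditions. We show that a single scheme, with purely syntactic side conditions, can replace both devices, and that it extends to the first-order logic of Belle and Lakemeyer. We assume an infinite vocabulary, standard names, and no function symbols. Using relation variables in proofs, we obtain a finite list of schemes that is complete for sentences whose predicates are at most unary and whose modal subformulas have at most one free variable. For arbitrary sentences, the same schemes are complete relative to non-modal second-order logic. Some such relativization is unavoidable: with two or more agents, validity is many-one equivalent to true second-order arithmetic. We also find the exact complexity at each positive depth of alternation between agents, and show that every structure with Levesque's three semantic properties, the third restricted to definable sets, has the same valid sentences.

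## 1 Introduction

Suppose that all Alice knows is a default about her secrets: for each of them, unless she knows that Bob has found it out, he has not. She should conclude that Bob knows none of them. Levesque's logic of only knowing [14] was designed for inferences of this kind. Two features of the example make them hard to axiomatize. There is a second agent, and a quantifier binds a variable inside the modal operators.

Halpern and Lakemeyer [10] dealt with the first feature. They gave a sound and complete system AX′ for the propositional language and proved that it is PSPACE-complete. The obstacle was that Levesque's central axiom refers to consistency, which becomes circular when there are several agents. Their solution was to put a validity operator into the language. They asked whether this operator is needed, and whether the logic has a natural semantics.

Waaler [19] dispensed with the operator, and Waaler and Solhaug [20] studied the corresponding semantics. Belle and Lakemeyer [3, 4] gave a possible-worlds semantics for a first-order language. They axiomatized its propositional part by an infinite sequence of schemes, each of which refers to consistency with the earlier ones. Subsequent work has concentrated on common knowledge [1, 5, 8], which we do not consider here.

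Less is known about the second feature. Levesque's first-order system is incomplete even for one agent, and validity is $\Pi^0_2$-hard [9]. Rosati [16] obtained decidability results when quantifying-in is forbidden. We know of no earlier completeness theorem for multi-agent only knowing that allows quantifying-in.

Our starting point is that an agent can conceive of any combination of facts about the world and knowledge bases for the other agents. Such combinations can be recognized by their form, so an axiom about them needs no consistency test. We prove that this axiom suffices (Theorem 3.8):

- In the propositional case, it gives a system with five schemes that proves exactly the theorems of AX′ in the original language.
- With standard axioms for quantifiers and equality, it is complete for *unary* sentences. These have predicates of arity at most one and are *monodic*, that is, each modal subformula has at most one free variable. Alice's default is such a sentence.
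- For all first-order sentences, it is complete relative to the non-modal truths of second-order logic over the standard names.

In the last two cases, proofs use auxiliary relation variables. We also show that neither restriction in the definition of a unary sentence can be lifted if the theorems are to be recursively enumerable. This follows from an exact classification (Theorem 5.4). For at least two agents and alternation depth at most $k\ge1$, validity is complete for the following classes.

| Sentences | Class | Hierarchy |
|---|---|---|
| propositional | $\Pi^p_{k+1}$ | polynomial |
| unary | $\Pi^E_{k+1}$ | exponential |
| monodic | $\Pi^0_{k+1}$ | arithmetical |
| arbitrary | $\Pi^1_{k+1}$ | analytical |

The single-agent propositional case is due to Rosati [16, 17].

Section 2 reviews the logic. Section 3 presents the axioms and proves completeness. Section 4 shows that the results do not depend on the particular semantics chosen, and Section 5 treats complexity. Section 6 lists some questions that remain.

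## 2 The Logic of Only Knowing

### 2.1 Syntax and Semantics

Fix $n\ge1$ agents and a countably infinite set $D$ of *standard names*. There are countably infinitely many predicate symbols of each arity. Those of arity 0 are the primitive propositions. A *term* is a name or an individual variable. For use in proofs, we also have *relation variables* $X,Y,\ldots$ of every arity, including 0.

The atomic formulas are *true*, $t=t'$, $P\bar t$, and $X\bar t$. Formulas are built from them with $\neg$, $\wedge$, $\forall x$, $\forall X$, and the operators $L_i$ and $N_i$. We read $L_i\alpha$ as "$i$ knows at least $\alpha$" and $N_i\neg\alpha$ as "$i$ knows at most $\alpha$". Besides the usual abbreviations, we use
$$O_i\alpha:=L_i\alpha\wedge N_i\neg\alpha,\qquad \Diamond_i\alpha:=\neg L_i\neg\alpha\vee\neg N_i\neg\alpha .$$
These say that $i$ only knows $\alpha$ and that $\alpha$ is conceivable for $i$ (cf. [19]).

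A formula is *first-order* if it has no relation quantifiers. A *sentence* is a first-order formula with no free variables of either kind, so it contains no relation variables at all. A sentence is *propositional* if it contains no terms. A formula is *monodic* [21] if each of its modal subformulas has at most one free individual variable. A *unary* sentence is a monodic sentence whose predicate symbols have arity at most one. It may contain equality and names.

An occurrence of a modal subformula is *outermost* if it is not in the scope of another modal operator. A formula is

- *$i$-objective* if none of its outermost modal subformulas belongs to agent $i$;
- *$i$-subjective* if all of them belong to $i$ and no predicate symbol occurs outside them;
- *pure* if it has no modal operators and no predicate symbols.

A pure formula is thus both $i$-objective and $i$-subjective, for every $i$.

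The *depth* $d(\varphi)=\max_i d_i(\varphi)$ counts alternations between agents. If $\varphi$ is $i$-objective, then $d_i(\varphi)=0$. Otherwise, $d_i(\varphi)$ is the largest of the numbers $1$, $d_i(\alpha)$, and $1+d_j(\alpha)$, where $j\ne i$ and $L_i\alpha$ or $N_i\alpha$ is outermost in $\varphi$. For example, $L_1N_1p$ has depth 1 and $L_1N_2L_1p$ has depth 3.

We use the semantics of Belle and Lakemeyer [3], written out for $n$ agents. A *world* assigns a relation on $D$ to each predicate symbol, and $W$ is the set of all worlds. Define
$$U_i^0=\emptyset,\qquad E_i^\ell=\text{the set of all subsets of }U_i^\ell,\qquad U_i^{\ell+1}=W\times\prod_{j\ne i}E_j^\ell .$$
The members of $E_i^\ell$, labelled with $\ell$, are $i$'s *states of level $\ell$*. A *situation* of level $(\ell_1,\ldots,\ell_n)$ is a tuple $s=(w,e_1,\ldots,e_n)$ with $w\in W$ and $e_i\in E_i^{\ell_i}$. If $u\in U_i^{\ell_i}$, then $e_i$ and $u$ together form a situation, which we write $(e_i,u)$.

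An assignment $g$ maps individual variables into $D$ and relation variables to arbitrary relations on $D$. Names denote themselves, predicate symbols are interpreted by $w$, and connectives and quantifiers are classical. Finally,
$$s\models_g L_i\alpha\ \text{ iff }\ (e_i,u)\models_g\alpha\text{ for all }u\in e_i,$$
$$s\models_g N_i\alpha\ \text{ iff }\ (e_i,u)\models_g\alpha\text{ for all }u\in U_i^{\ell_i}-e_i.$$
For one agent and a positive level, this is Levesque's definition with all sets of worlds admitted as states.

Given $g$, the truth of an $i$-subjective formula depends only on $e_i$, and the truth of an $i$-objective formula does not depend on $e_i$. An $i$-objective formula $\gamma$ therefore *defines* a state $\{u\in U_i^\ell: u\models_g\gamma\}$ at each level $\ell$. This is the unique state of that level at which $O_i\gamma$ holds. The truth of a pure formula depends only on $g$.

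A level is *adequate* for $\varphi$ if $\ell_i\ge d_i(\varphi)$ for all $i$. A formula is *valid* if it is true in all situations of adequate level, under all assignments. It is *satisfiable* if its negation is not valid. Belle and Lakemeyer use somewhat higher lower bounds on the levels. By Corollary 3.5 below, this makes no difference.

### 2.2 The System AX′

All the systems we discuss share the following axioms and rules.

**A1.** All instances of propositional tautologies.

**A2.** $L_i(\alpha\Rightarrow\beta)\Rightarrow(L_i\alpha\Rightarrow L_i\beta)$.

**A3.** $N_i(\alpha\Rightarrow\beta)\Rightarrow(N_i\alpha\Rightarrow N_i\beta)$.

**A4.** $\sigma\Rightarrow L_i\sigma\wedge N_i\sigma$, for $i$-subjective $\sigma$.

**MP.** From $\alpha$ and $\alpha\Rightarrow\beta$ infer $\beta$.

**Nec.** From $\alpha$ infer $L_i\alpha$ and $N_i\alpha$.

The propositional system AX′ of [10] adds an operator *Val*, with dual *Sat*. It has the distribution axiom **V1** and the necessitation rule for *Val*, and the following axioms, in which $\alpha,\beta_s,\gamma,\delta_t$ are $i$-objective.

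**A5′.** $\mathit{Sat}(\neg\alpha)\Rightarrow(N_i\alpha\Rightarrow\neg L_i\alpha)$.

**V2.** $\mathit{Sat}(\lambda)$, for satisfiable $\lambda$ without modal operators.

**V3.** $\mathit{Val}(\alpha\vee\gamma)\wedge\bigwedge_s\mathit{Sat}(\alpha\wedge\beta_s)\wedge\bigwedge_t\mathit{Sat}(\gamma\wedge\delta_t)\Rightarrow\mathit{Sat}\big(L_i\alpha\wedge\bigwedge_s\neg L_i\neg\beta_s\wedge N_i\gamma\wedge\bigwedge_t\neg N_i\neg\delta_t\big)$.

**V4.** $\mathit{Sat}(\alpha)\wedge\mathit{Sat}(\sigma)\Rightarrow\mathit{Sat}(\alpha\wedge\sigma)$, for $i$-subjective $\sigma$.

## 3 A Proof Theory

### 3.1 The Axioms

In effect, A5′ asserts $\Diamond_j\beta$ for every consistent $j$-objective $\beta$. We assert it only for $\beta$ of one shape.

**C.** $\Diamond_j\big(\lambda\wedge\bigwedge_{i\ne j}O_i\alpha_i\big)$, where $\lambda$ is a conjunction of literals over distinct primitive propositions and each $\alpha_i$ is $i$-objective.

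The propositional system $\mathrm{AX}_P$ consists of A1–A4, C, MP, and Nec.

In the first-order case, finitely many literals cannot fix the extension of a predicate. We use a relation variable for this purpose.

**C$_Q$.** $\Diamond_j\big(\bigwedge_{P\in F}\forall\bar x(P\bar x\Leftrightarrow Y_P\bar x)\wedge\bigwedge_{i\ne j}O_i\alpha_i\big)$, where $F$ is a finite set of predicate symbols and each $\alpha_i$ is first-order and $i$-objective.

The system $\mathrm{AX}_Q$ consists of A1–A4, C$_Q$, MP, Nec, and the following standard principles. Here $v$ is a variable of either kind.

**Q1.** $\forall v\,\alpha\Rightarrow\alpha[v'/v]$, where $v'$ is a term or relation variable of the same type as $v$, and is free for $v$.

**Q2.** $\forall v(\alpha\Rightarrow\beta)\Rightarrow(\alpha\Rightarrow\forall v\,\beta)$, for $v$ not free in $\alpha$.

**Q3.** $\exists X\forall\bar x(X\bar x\Leftrightarrow\alpha)$, for $X$ not free in $\alpha$.

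**Q4.** $\forall xL_i\alpha\Rightarrow L_i\forall x\alpha$, and $\forall xN_i\alpha\Rightarrow N_i\forall x\alpha$.

**Eq.** $t=t$, substitution of equals in pure atomic formulas, and $a\ne b$ for distinct names $a,b$.

**Gen.** From $\alpha$ infer $\forall v\,\alpha$.

We write $\vdash$ for provability in $\mathrm{AX}_Q$, and $\vdash_0$ for provability without C$_Q$. Let SO be the set of valid pure formulas. This is just second-order logic over $D$, and says nothing about agents or knowledge.

**Lemma 3.1.** (a) If $\vdash_0\varphi$, then $\varphi$ is true in every situation, under every assignment.

(b) For each theorem $\varphi$ of $\mathrm{AX}_Q+\mathrm{SO}$ or $\mathrm{AX}_P$, there is an $m$ such that $\varphi$ is true in every situation with all $\ell_i\ge m$, under every assignment.

**Proof.** A4 holds because passing from $s$ to $(e_i,u)$ preserves $e_i$. The quantifier axioms hold because the values of variables and names do not depend on the situation. The other cases of (a) are immediate.

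For (b), C$_Q$ holds whenever $\ell_j\ge1$. A witness in $U_j^{\ell_j}$ consists of a world that interprets each $P\in F$ as $g(Y_P)$, together with the states of level $\ell_j-1$ defined by the $\alpha_i$. The same argument applies to C. The rules MP and Gen preserve a bound $m$ for their premises, and Nec increases it by at most one. ∎

### 3.2 Eliminating the Modal Operators

We now associate with each first-order formula $\varphi$ a pure formula $S(\varphi)$, which will say that $\varphi$ is satisfiable. It guesses the extension of each modal subformula and checks that the guesses can be realized. Guessing truth values in this way is familiar from the propositional case [16], and the check is a first-order version of V3.

**Definition 3.2.** Let $\varphi$ be first-order. Let $\mathcal M_i$ consist of the subformulas $L_i\alpha$ and $N_i\alpha$ of $\varphi$ that have an occurrence outside the scope of all operators of other agents. For $\mu\in\mathcal M_i$, let $\bar x_\mu$ list its free individual variables, and choose a new relation variable $X_\mu$ of that arity. For each predicate symbol $P$ in $\varphi$, choose a new relation variable $Y_P$ of the same arity.

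Let $\varphi^\circ$ be the pure formula obtained by replacing each outermost modal subformula $\mu$ of $\varphi$ by $X_\mu\bar x_\mu$, and each remaining $P$ by $Y_P$.

If $\mu\in\mathcal M_i$ is $L_i\alpha$ or $N_i\alpha$, obtain $\alpha_\mu$ from $\alpha$ by replacing each outermost modal subformula $\mu'$ that belongs to agent $i$ by $X_{\mu'}\bar x_{\mu'}$. Put
$$\kappa_i=\bigwedge_{\mu=L_i\alpha\,\in\,\mathcal M_i}\forall\bar x_\mu(X_\mu\bar x_\mu\Rightarrow\alpha_\mu),\qquad \nu_i=\bigwedge_{\mu=N_i\alpha\,\in\,\mathcal M_i}\forall\bar x_\mu(X_\mu\bar x_\mu\Rightarrow\alpha_\mu).$$
Let $\theta_i=\neg\kappa_i\wedge\neg\nu_i$. Let $\theta_\mu$ be $\kappa_i\wedge\neg\alpha_\mu$ if $\mu$ begins with $L_i$, and $\nu_i\wedge\neg\alpha_\mu$ if it begins with $N_i$.

If $\mathcal M_i$ is empty, let $\rho_i=\mathit{true}$. Otherwise $\theta_i$ and the $\theta_\mu$ are $i$-objective and have depth less than $d_i(\varphi)$, so we may define recursively
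$$\rho_i=\neg S(\theta_i)\wedge\bigwedge_{\mu\in\mathcal M_i}\forall\bar x_\mu\big(\neg X_\mu\bar x_\mu\Rightarrow S(\theta_\mu)\big).$$
Finally, with $\bar X$ and $\bar Y$ listing the new variables, let
$$\chi=\varphi^\circ\wedge\rho_1\wedge\cdots\wedge\rho_n,\qquad S(\varphi)=\exists\bar X\exists\bar Y\,\chi .$$

Every free variable of $S(\varphi)$ is free in $\varphi$. Moreover, if the primitive proposition $q$ does not occur in $\theta$, then
$$\vdash_0 S(\theta\wedge q)\Leftrightarrow S(\theta)\qquad\text{and}\qquad\vdash_0 S(\theta\wedge\neg q)\Leftrightarrow S(\theta).\tag{1}$$
Indeed, up to renaming, the left sides differ from $S(\theta)$ only by a quantifier $\exists Y_q$ and a conjunct $Y_q$ or $\neg Y_q$, and Q3 supplies a witness.

The next lemma connects the guesses with the formulas they stand for. Put
$$\varepsilon=\bigwedge_P\forall\bar x(P\bar x\Leftrightarrow Y_P\bar x),\qquad \delta_i=\bigwedge_{\mu\in\mathcal M_i}\forall\bar x_\mu(X_\mu\bar x_\mu\Leftrightarrow\mu).$$
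Choose a primitive proposition $q$ not in $\varphi$, and put
$$\gamma_i=\kappa_i\wedge(\neg\nu_i\vee q).$$
Let $q_\mu$ be $q$ if $\mu$ begins with $L_i$, and $\neg q$ otherwise. Thus $q$ divides the overlap of $\kappa_i$ and $\nu_i$ between $L_i$ and $N_i$. We take this device from the completeness proof in [10, Section 3].

**Lemma 3.3.**

(a) $\vdash_0\varepsilon\wedge\delta_1\wedge\cdots\wedge\delta_n\Rightarrow(\varphi\Leftrightarrow\varphi^\circ)$.

(b) $\vdash_0\delta_i\Rightarrow\neg\Diamond_i\theta_i\wedge\bigwedge_{\mu\in\mathcal M_i}\forall\bar x_\mu(\neg X_\mu\bar x_\mu\Rightarrow\Diamond_i\theta_\mu)$.

(c) $\vdash_0 O_i\gamma_i\wedge\neg\Diamond_i\theta_i\wedge\bigwedge_{\mu\in\mathcal M_i}\forall\bar x_\mu\big(\neg X_\mu\bar x_\mu\Rightarrow\Diamond_i(\theta_\mu\wedge q_\mu)\big)\Rightarrow\delta_i$.

**Proof.** Part (a) is classical replacement of equivalents, since nothing is replaced under a modal operator and the antecedent has no free individual variables.

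For $\mu=L_i\alpha$ write $\hat\mu=L_i\alpha_\mu$, and similarly for $N_i$. Let $\hat\delta_i$ be the conjunction of the formulas $\forall\bar x_\mu(X_\mu\bar x_\mu\Leftrightarrow\hat\mu)$. We first show that $\vdash_0\delta_i\Leftrightarrow\hat\delta_i$.

Order $\mathcal M_i$ so that subformulas come first. Given $\mu$ with argument $\alpha$, let $\eta$ be the conjunction of the earlier conjuncts of $\delta_i$. Classical replacement gives $\eta\Rightarrow(\alpha\Leftrightarrow\alpha_\mu)$. Since $\eta$ is $i$-subjective, Nec and A2–A4 give $\eta\Rightarrow(\mu\Leftrightarrow\hat\mu)$. Since $\eta$ has no free individual variables, we can generalize over $\bar x_\mu$. Hence the conjuncts of $\delta_i$ and $\hat\delta_i$ for $\mu$ are equivalent given $\eta$. Induction along the order proves the claim.

For (b), assume $\hat\delta_i$, and let $\mu$ begin with $L_i$. If $X_\mu\bar x_\mu$ holds, we have $L_i\alpha_\mu$. If it fails, we have $L_i\neg X_\mu\bar x_\mu$ by A4. Either way we obtain $L_i(X_\mu\bar x_\mu\Rightarrow\alpha_\mu)$. Generalization and Q4 now give $L_i\kappa_i$. The same argument gives $N_i\nu_i$, and the two together imply $\neg\Diamond_i\theta_i$. Finally, $\neg X_\mu\bar x_\mu$ implies $\neg L_i\alpha_\mu$. With $L_i\kappa_i$, this gives $\neg L_i\neg\theta_\mu$, and hence $\Diamond_i\theta_\mu$. The case of $N_i$ is the same.

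For (c), assume the antecedent. From $L_i\gamma_i$ we get $L_i\kappa_i$. From $\neg\Diamond_i\theta_i$ we get $N_i(\kappa_i\vee\nu_i)$, which together with $N_i\neg\gamma_i$ gives $N_i\nu_i$. By A4, it follows that $X_\mu\bar x_\mu\Rightarrow\hat\mu$ for every $\mu$. Now suppose $\neg X_\mu\bar x_\mu$, so that $\Diamond_i(\theta_\mu\wedge q_\mu)$. There are two cases.

- If $\mu$ begins with $L_i$, then $\theta_\mu\wedge q$ implies $\gamma_i$. Thus $N_i\neg(\theta_\mu\wedge q)$ holds, which leaves $\neg L_i\neg(\theta_\mu\wedge q)$. Hence $\neg L_i\alpha_\mu$.
- If $\mu$ begins with $N_i$, then $\theta_\mu\wedge\neg q$ implies $\neg\gamma_i$. Thus $L_i\neg(\theta_\mu\wedge\neg q)$ holds, which leaves $\neg N_i\neg(\theta_\mu\wedge\neg q)$. Hence $\neg N_i\alpha_\mu$.

This establishes $\hat\delta_i$, and therefore $\delta_i$. ∎

We can now show that $S(\varphi)$ has its intended meaning, both in the semantics and in the proof system.

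**Proposition 3.4.** Let $\varphi$ be first-order.

(a) For every assignment $g$ and every level adequate for $\varphi$, the formula $S(\varphi)$ is true under $g$ iff some situation of that level satisfies $\varphi$ under $g$.

(b) $\vdash\varphi\Rightarrow S(\varphi)$.

(c) If $\varphi$ is $j$-objective, then $\vdash\Diamond_j\varphi\Leftrightarrow S(\varphi)$.

**Proof.** We use induction on $d(\varphi)$. Let $\theta$ be first-order and $i$-objective, with $d(\theta)<d_i(\varphi)$. By the induction hypothesis for (c),
$$\Diamond_i\theta\Leftrightarrow S(\theta)\tag{2}$$
is provable. It is also true in every situation whose level is adequate for $\varphi$. For $\Diamond_i\theta$ says that $\theta$ holds for some world and some states of level $\ell_i-1$ for the other agents. We have $\ell_i-1\ge d(\theta)$, and $\theta$ does not depend on $e_i$, so the induction hypothesis for (a) applies.

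By (1), (2), Lemma 3.3(b,c), and Lemma 3.1(a), the formulas
$$\delta_i\Rightarrow\rho_i\qquad\text{and}\qquad O_i\gamma_i\wedge\rho_i\Rightarrow\delta_i\tag{3}$$
are provable, and true at all levels adequate for $\varphi$. If $\mathcal M_i$ is empty, then $\delta_i$ and $\rho_i$ are both *true*, so (3) needs no induction hypothesis. This covers depth 0.

For (a), suppose that $s\models_g\varphi$. Give the new variables the values that make $\varepsilon$ and all the $\delta_i$ true at $s$. By Lemma 3.3(a) and (3), $\chi$ is true, and so $S(\varphi)$ is true under $g$.

Conversely, suppose that $g'$ satisfies $\chi$ and differs from $g$ only on the new variables. Take a world that satisfies $\varepsilon$ under $g'$. Let $e_i$ be the state of level $\ell_i$ defined by $\gamma_i$ under $g'$. In the resulting situation each $O_i\gamma_i$ holds, so each $\delta_i$ holds by (3), and $\varphi$ holds by Lemma 3.3(a).

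For (b), Lemma 3.3(a) and (3) give
$$\vdash\varepsilon\wedge\delta_1\wedge\cdots\wedge\delta_n\Rightarrow(\varphi\Rightarrow S(\varphi)).$$
Each new variable occurs in just one conjunct of the antecedent, namely the one that defines it, and is not free in the consequent. We can therefore remove the conjuncts one at a time, using Q3 and existential elimination.

For (c), note that $\neg S(\varphi)$ is pure. By (b) and A4, it implies $L_j\neg\varphi\wedge N_j\neg\varphi$. This proves one direction.

For the other, let $\beta=\varepsilon\wedge\bigwedge_{i\ne j}O_i\gamma_i$. Since $\varphi$ is $j$-objective, $\mathcal M_j$ is empty. Hence (3) and Lemma 3.3(a) give $\vdash\chi\wedge\beta\Rightarrow\varphi$. Now $\Diamond_j\beta$ is an instance of C$_Q$, and $\chi\Rightarrow L_j\chi\wedge N_j\chi$ is an instance of A4. It follows that $\vdash\chi\Rightarrow\Diamond_j\varphi$. The new variables do not occur in $\varphi$, so $\vdash S(\varphi)\Rightarrow\Diamond_j\varphi$. ∎

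Applying part (a) to $\neg\varphi$ gives the following.

**Corollary 3.5.** A first-order formula $\varphi$ is valid iff $\neg S(\neg\varphi)\in\mathrm{SO}$. If $\varphi$ is true in all situations of one adequate level, under all assignments, then it is valid.

### 3.3 Completeness

To do without SO for unary sentences, we need two classical facts about monadic logic, which go back to Behmann [2]. We include the proofs.

Consider a finite list of names, individual variables, and relation variables of arity at most one. Given an interpretation of the list in a nonempty domain, regard each name and individual variable as a singleton set. A *cell* is an intersection formed by choosing, for each of these singletons and each unary variable, either the set or its complement.

**Lemma 3.6.** Let $\psi$ be pure, with at most $m$ quantifiers and with relation variables of arity at most one. Take two interpretations of a list that includes its names and free variables. Suppose that they agree on the variables of arity 0, and that corresponding cells either have the same size or both have at least $2^m$ elements. Then they agree on $\psi$.

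**Proof.** We use induction on $\psi$, with bound variables renamed apart from the list. The truth of an atomic formula is determined by the variables of arity 0 and by which cells are empty. Connectives and quantifiers of arity 0 are immediate.

A witness for any other quantifier splits each cell in two. If the corresponding cell has the same size, copy the split. Otherwise both cells have at least $2^m$ elements. If one part has fewer than $2^{m-1}$ elements, match its size exactly. If neither does, make both parts of size at least $2^{m-1}$. For an individual quantifier, simply choose an element of the corresponding cell. In every case the hypothesis holds with $m-1$ in place of $m$. ∎

**Lemma 3.7.** If $\psi\in\mathrm{SO}$ has only relation variables of arity at most one, then $\vdash_0\psi$.

**Proof.** First suppose that $\psi$ is first-order. If it were unprovable, the completeness and Löwenheim–Skolem theorems would give a countable countermodel in which all names are distinct. This model is infinite. We can therefore carry it onto $D$ so that the finitely many names in $\psi$ denote themselves, which contradicts validity.

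It now suffices to show that $\exists X\theta$ is provably equivalent to a first-order formula whenever $\theta$ is first-order, all formulas being pure with arities at most one. We can then remove relation quantifiers from the inside out. If $X$ has arity 0, take $\theta[\mathit{true}/X]\vee\theta[\mathit{false}/X]$.

Suppose that $X$ is unary and $\theta$ has $m$ quantifiers. Given an assignment satisfying $\theta$, consider the cells for its names and its free variables other than $X$. In each cell where both $X$ and its complement have at least $2^m$ elements, shrink $X$ to exactly $2^m$ elements. By Lemma 3.6, $\theta$ remains true.

In every cell, either $X$ or its complement now has at most $2^m$ elements. So $X$ is defined, with parameters $\bar y$, by one of finitely many quantifier-free formulas $\xi_r(x,\bar y)$, and this finite list depends only on $\theta$. Put $\theta'=\bigvee_r\exists\bar y\,\theta[\xi_r/X]$. Then $\theta\Rightarrow\theta'$ is valid and first-order, and hence provable. Since $X$ does not occur in $\theta'$, we get $\exists X\theta\Rightarrow\theta'$. The converse follows from Q3. ∎

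We now have everything needed for the main result. Part (c) is a relative completeness theorem in the style of Cook [7].

**Theorem 3.8.** Let $n\ge1$ and let $\varphi$ be a sentence.

(a) If $\varphi$ is propositional, then $\varphi$ is valid iff $\mathrm{AX}_P\vdash\varphi$ iff $\mathrm{AX}'\vdash\varphi$.

(b) If $\varphi$ is unary, then $\varphi$ is valid iff $\mathrm{AX}_Q\vdash\varphi$.

(c) In general, $\varphi$ is valid iff $\mathrm{AX}_Q+\mathrm{SO}\vdash\varphi$. One member of SO, computable from $\varphi$, suffices.

**Proof.** Soundness of $\mathrm{AX}_P$ and $\mathrm{AX}_Q+\mathrm{SO}$ follows from Lemma 3.1(b) and Corollary 3.5.

Suppose that $\varphi$ is valid. Then $\neg S(\neg\varphi)\in\mathrm{SO}$, and Proposition 3.4(b) gives
$$\vdash\neg S(\neg\varphi)\Rightarrow\varphi.\tag{4}$$
This proves (c).

Every modal subformula met in the recursion of Definition 3.2 is a subformula of the original formula. If $\varphi$ is unary, all the new variables therefore have arity at most one. Thus (b) follows from (4) and Lemma 3.7.

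If $\varphi$ is propositional, the derivation of (4) given above uses no terms, and all its relation variables have arity 0. For a truth assignment $h$ to these variables, define $\psi^h$ by replacing each free variable by *true* or *false* according to $h$, and putting
$$(\forall X\psi)^h=\psi^{h[X:=\mathit{true}]}\wedge\psi^{h[X:=\mathit{false}]}.$$
We claim that $\mathrm{AX}_P\vdash\psi^h$ for every line $\psi$ of the derivation and every $h$. Instances of A1–A4 remain instances, and instances of Q1–Q3 become tautologies. An instance of C$_Q$ becomes an instance of C once $p\Leftrightarrow\mathit{true}$ and $p\Leftrightarrow\mathit{false}$ are simplified. MP and Nec are preserved, and Gen becomes the conjunction of two theorems. This proves the claim. Since $(\neg S(\neg\varphi))^h$ is a true Boolean combination of constants, (4) yields $\mathrm{AX}_P\vdash\varphi$.

It remains to compare with AX′. (For two agents, its agreement with the semantics is proved in [3].) We first derive C in AX′. V3, with $\gamma=\neg\alpha$ and empty conjunctions, gives $\mathit{Sat}(O_i\alpha)$ for $i$-objective $\alpha$. Starting from $\mathit{Sat}(\lambda)$, V4 lets us add the conjuncts $O_i\alpha_i$ one at a time. A5′ then gives C.

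For the converse, replace each $\mathit{Val}(\psi)$, innermost first, by *true* or *false* according to whether $\psi$ is valid. We check that the theorems of AX′ become valid. By Proposition 3.4(a), we may work at sufficiently high levels. The rules, A1–A4, V1, and V2 are immediate. A5′ holds because an $i$-objective satisfiable formula is true at some $u\in U_i^{\ell_i}$. For V4, take $e_i$ from a situation satisfying $\sigma$, and the other components from one satisfying $\alpha$.

For V3, take a new $q$ and the state defined by $\alpha\wedge(\neg\gamma\vee q)$. Its members satisfy $\alpha$, and its nonmembers satisfy $\gamma$ because $\alpha\vee\gamma$ is valid. A witness for $\alpha\wedge\beta_s$ is a member once $q$ is made true in its world. A witness for $\gamma\wedge\delta_t$ is a nonmember once $q$ is made false. ∎

### 3.4 Two Derivations

**Example 3.9.** Let $\zeta=\neg\forall x(Px\Leftrightarrow L_1Px)$. Up to equivalence, $N_1\zeta\Rightarrow\neg L_1\zeta$ is the valid sentence that Levesque's system fails to prove [9]. To derive it, use Q3 to choose $Y$ with $\forall x(Yx\Leftrightarrow L_1Px)$. By A4, this equivalence holds under both $L_1$ and $N_1$. C$_Q$ gives $\Diamond_1\forall x(Px\Leftrightarrow Yx)$, and so $\Diamond_1\neg\zeta$.

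**Example 3.10.** Let Alice and Bob be agents 1 and 2, and put
$$\alpha=\forall x(\neg L_1L_2Px\Rightarrow\neg L_2Px),\qquad \beta=\forall x\neg L_2Px.$$
We derive $O_1\alpha\Rightarrow L_1\beta$, the inference from the introduction.

| | Formula | Justification |
|---|---|---|
| 1 | $\Diamond_2\forall x\neg Px$ | C$_Q$, Q3 |
| 2 | $O_2\mathit{true}\Rightarrow\beta$ | 1, since $O_2\mathit{true}$ implies $N_2\mathit{false}$ |
| 3 | $\Diamond_1O_2\mathit{true}$ | C$_Q$ |
| 4 | $\Diamond_1\beta$ | 2, 3 |
| 5 | $O_1\alpha\Rightarrow\neg L_1\neg\beta$ | 4, since $\beta$ implies $\alpha$ |
| 6 | $O_1\alpha\Rightarrow L_1\forall x\neg L_1L_2Px$ | 5, A4 |
| 7 | $O_1\alpha\Rightarrow L_1\beta$ | 6, A2 |

## 4 Which Structures Give This Logic?

Halpern and Lakemeyer [10] singled out three properties of Levesque's semantics. An agent's state stays fixed when $N$ is evaluated. The possibilities used for $L$ and $N$ together make up a fixed set. Every subset of that set is a state. They observed that the last property is stronger than necessary. We now show that these properties, in the following form, determine the logic without any reference to levels.

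**Definition 4.1.** A *structure* consists of nonempty sets $E_1,\ldots,E_n$ and maps $K_i$ from $E_i$ to subsets of $U_i=W\times\prod_{j\ne i}E_j$. Truth is defined as before, with $L_i$ ranging over $K_i(e_i)$ and $N_i$ over $U_i-K_i(e_i)$. The structure is *rich* if, for each first-order $i$-objective $\gamma$ and each $g$, the set $\{u\in U_i:u\models_g\gamma\}$ is in the range of $K_i$.

Similar belief structures are studied in game theory [6]. For $n\ge2$, Cantor's theorem prevents the maps $K_i$ from all being onto, so some restriction of the third property is needed.

**Theorem 4.2.** Rich structures exist. In each rich structure, a sentence is true in all situations iff it is valid.

**Proof.** Lemma 3.1(a) holds in every structure. Apart from that lemma, the proof of Proposition 3.4(a) uses only that $\Diamond_i$ ranges over all worlds and all states of the other agents, and that each $\gamma_i$ defines a state. With levels omitted, it therefore shows that $\varphi$ is satisfiable in a given rich structure iff $S(\varphi)$ is true. The second assertion follows.

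For existence, let $E_i$ consist of all pairs $e=(\gamma,g)$, where $\gamma$ is first-order and $i$-objective and $g$ is an assignment. Let $e^\ell$ be the state of level $\ell$ defined by $\gamma$ under $g$. A tuple $s=(w,e_1,\ldots,e_n)$, with $e_i=(\gamma_i,g_i)$, then gives a situation $s^{\bar\ell}$ at each level $\bar\ell$.

Fix $s$, a first-order $\varphi$, and an assignment $h$. Rename variables so that $\varphi,\gamma_1,\ldots,\gamma_n$ have no free variables in common, and merge their assignments. For each $P$ in $\varphi$, let a new variable $Y_P$ denote the extension of $P$ in $w$. Then $s^{\bar\ell}\models_h\varphi$ iff some situation of level $\bar\ell$ satisfies
$$\varphi\wedge\bigwedge_P\forall\bar x(P\bar x\Leftrightarrow Y_P\bar x)\wedge\bigwedge_iO_i\gamma_i$$
under the merged assignment. By Proposition 3.4(a), the answer is the same for all sufficiently high levels, with a bound independent of $h$. Write $s\Vdash_h\varphi$ if the answer is eventually yes, and define
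$$K_i(\gamma,g)=\{u\in U_i:u\Vdash_g\gamma\}.$$

It suffices to show that $\Vdash$ obeys the truth clauses for this structure, since richness then holds by construction. Atoms and connectives are immediate. So are individual quantifiers, because the bound is independent of $h$.

Consider $L_i\alpha$ at $s$, where $e_i=(\gamma,g)$, with variables separated and assignments merged as above. Suppose that $s\Vdash L_i\alpha$ and $u\in K_i(e_i)$. For large $\ell$ we have $u^{\ell-1}\in e_i^\ell$, and so $(e_i,u)\Vdash\alpha$.

Suppose instead that $s\Vdash\neg L_i\alpha$. Then $\psi=O_i\gamma\wedge\gamma\wedge\neg\alpha$ holds in a situation of adequate level, so $S(\psi)$ is true. The proof of Proposition 3.4(a) satisfies $\psi$ using a world, defining formulas, and an assignment that do not depend on the level. It thus provides $e'\in E_i$ and $u\in U_i$ with $(e',u)\Vdash\psi$. The conjunct $O_i\gamma$ forces $(e')^\ell=e_i^\ell$ for large $\ell$. Hence $u\in K_i(e_i)$ and $(e_i,u)\Vdash\neg\alpha$, as required.

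The argument for $N_i$ is the same, with the conjunct $\gamma$ replaced by $\neg\gamma$. ∎

## 5 How Hard Is Only Knowing?

Can the appeal to SO in Theorem 3.8(c) be avoided? To answer this, we determine the complexity of satisfiability.

We write $\Sigma^p_m$, $\Sigma^0_m$, and $\Sigma^1_m$ for the levels of the polynomial, arithmetical, and analytical hierarchies. The class $\Sigma^E_m$ consists of the problems decided in time $2^{\mathrm{poly}}$ by an alternating machine with $m$ phases, the first existential. The corresponding $\Pi$ classes consist of the complements. Reductions are many-one, and run in polynomial time for the polynomial and exponential hierarchies.

### 5.1 Upper Bounds

**Lemma 5.1.** Fix $k\ge1$. Satisfiability of sentences of depth at most $k$ is in $\Sigma^1_{k+1}$. It is in $\Sigma^0_{k+1}$ for monodic sentences, in $\Sigma^E_{k+1}$ for unary sentences, and in $\Sigma^p_{k+1}$ for propositional sentences.

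**Proof.** By Proposition 3.4(a), we must decide whether $S(\varphi)$ is true. Each step of Definition 3.2 produces polynomially many formulas of polynomial size. For fixed $k$, we can therefore compute $S(\varphi)$ in polynomial time. Its blocks of existential relation quantifiers are nested at most $k+1$ deep, with connectives and individual quantifiers between them.

*Arbitrary sentences.* Identify $D$ with $\mathbb N$. The classes $\Sigma^1_m$ and $\Pi^1_m$ are closed under conjunction, disjunction, and number quantifiers. Induction on the nesting shows that $S(\varphi)$ is effectively equivalent to a $\Sigma^1_{k+1}$ sentence.

*Propositional sentences.* Guess the outer block and evaluate the inner blocks with an oracle. By induction, this is a $\Sigma^p_{k+1}$ procedure.

*Unary sentences.* Let $S(\varphi)$ have $m$ quantifiers. By Lemma 3.6, we can replace $D$ by the names in $\varphi$ and $2^m$ further elements. Expand the individual quantifiers into conjunctions and disjunctions, and replace each unary variable by a tuple of Boolean variables. The result has size $2^{\mathrm{poly}}$ and the same nesting of blocks, so the preceding procedure gives $\Sigma^E_{k+1}$.

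*Monodic sentences.* For the induction, allow $\varphi$ to have free individual variables and free relation variables of arity at most one. Fix a list as in Lemma 3.6. The *profile* of an assignment records the values of the variables of arity 0 and the size, in $\mathbb N\cup\{\infty\}$, of each cell. Profiles are finite objects, and it is decidable which ones occur. Two assignments with the same profile differ, on the list, by a permutation of $D$ that fixes the listed names. Hence the truth of $S(\varphi)$ depends only on the profile.

We claim that this relation between $\varphi$ and the profile is $\Pi^0_1$ at depth 0, and $\Sigma^0_{k+1}$ at depth at most $k$ for $k\ge1$. Since $\bar Y$ is not free in any $\rho_i$, we can write $S(\varphi)$ as
$$\exists\bar X\big((\exists\bar Y\varphi^\circ)\wedge\rho_1\wedge\cdots\wedge\rho_n\big).$$
By the Löwenheim–Skolem theorem, $\exists\bar Y\varphi^\circ$ holds iff $\varphi^\circ$ is consistent with the recursive set of first-order formulas describing the profile. This is a $\Pi^0_1$ condition, which settles depth 0.

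The variables $\bar X$ have arity at most one. Thus $\exists\bar X$ amounts to a number quantifier over the profiles that extend the given one. Each quantifier $\forall\bar x_\mu$ in $\rho_i$ amounts to a finite conjunction over the nonempty cells. What follows $\exists\bar X$ is therefore a computable Boolean combination of $\Pi^0_1$ conditions and conditions of smaller depth. It is $\Delta^0_{k+1}$, and the claim follows. ∎

### 5.2 Lower Bounds

The operator $\Diamond_1$ varies agent 2's state while preserving agent 1's, and $\Diamond_2$ does the reverse. Two agents can therefore simulate nested relation quantifiers by copying stored relations back and forth.

A *tower of order 0* is a formula $\exists\bar Y\theta$, where $\theta$ is pure and first-order and has no free individual variables. A *tower of order $m\ge1$* is a formula $\exists\bar X\theta$, where $\theta$ is a Boolean combination of such first-order formulas and of towers of smaller order. We assume that different relation quantifiers bind different variables. In a closed tower, the variables bound at order 0 are *inner*, and the other relation variables are *stored*.

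**Lemma 5.2.** From a closed tower $\psi$ of order $k\ge1$ we can compute a sentence of depth at most $k$ that is satisfiable iff $\psi$ is true. For fixed $k$ this takes polynomial time. Moreover:

(a) The sentence mentions only agents 1 and 2, and only agent 1 if $k=1$.

(b) Each of its predicate symbols has arity at most one or has the arity of an inner variable.

(c) If the stored variables have arity at most $r$, each modal subformula has at most $r$ free variables.

(d) If $\psi$ is a quantified Boolean formula, the sentence is propositional.

**Proof.** We adapt Kripke's encoding of binary relations by unary predicates [13]. For a stored variable $X$ of arity $r$, take a new proposition $P_{X,0}$ and new unary predicates $P_{X,1},\ldots,P_{X,r}$. Agent $i$'s *register* for $X$ is
$$R_i^X(\bar x)=L_i\neg(P_{X,0}\wedge P_{X,1}x_1\wedge\cdots\wedge P_{X,r}x_r).$$

At any positive level, $i$'s registers can simultaneously define any given relations $A_X$. Take the state consisting of all $u$ whose world falsifies the displayed conjunction for every $X$ and every $\bar a\in A_X$. If $\bar a\notin A_X$, the world whose only true atoms are $P_{X,0},P_{X,1}a_1,\ldots,P_{X,r}a_r$ meets this condition. So $R_i^X(\bar a)$ holds exactly when $\bar a\in A_X$.

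We define translations $T_1$ and $T_2$ that commute with connectives. On first-order formulas, $T_i$ replaces each stored $X\bar t$ by $R_i^X(\bar t)$, and each inner variable by a new predicate symbol. For a tower of order 0, let
$$T_i(\exists\bar Y\theta)=\Diamond_iT_i(\theta).$$
For a tower of positive order, let
$$T_i(\exists\bar X\theta)=\Diamond_i\Big(\bigwedge_Z\forall\bar z\big(R_1^Z(\bar z)\Leftrightarrow R_2^Z(\bar z)\big)\wedge T_{3-i}(\theta)\Big),$$
where $Z$ ranges over the free relation variables of the tower.

Let $\theta$ be the body of a tower of order $m\ge1$ within $\psi$. We claim that $T_i(\theta)$ has depth at most $m$, and that if $\ell_i\ge m$, it is true iff $\theta$ is true of the relations in $i$'s registers. We use induction on $m$ and examine the Boolean components of $\theta$.

For a first-order component, the claim is immediate. For a tower of order 0, the translation has depth 1. Here $\Diamond_i$ preserves $i$'s registers and ranges over all worlds, and hence over all values of the inner variables.

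For a tower of order $m'$ with $1\le m'<m$, the translation has depth at most $m'+1$. Here $\Diamond_i$ preserves $i$'s registers and ranges over all states of the other agent at level $\ell_i-1\ge m'$. Those states give arbitrary values to that agent's registers. The equivalences force the values of the free variables to be copied, and leave those of $\bar X$ arbitrary. The induction hypothesis now proves the claim.

If $\psi=\exists\bar X\theta$, the required sentence is $T_1(\theta)$. Properties (a)–(d) follow from the construction. Expanding $\Diamond_i$ doubles its argument, but this happens at most $k$ times along any branch. ∎

**Lemma 5.3.** The four bounds of Lemma 5.1 are tight if $n\ge2$ or $k=1$. The monodic lower bound needs only predicates of arity at most two. The lower bound for arbitrary sentences needs only predicates of arity at most one, and at most two free variables in each modal subformula.

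**Proof.** In each case we express a complete problem by towers of order $k$ and apply Lemma 5.2.

*Propositional sentences.* Truth of closed formulas
$$\exists\bar X_k\neg\exists\bar X_{k-1}\neg\cdots\neg\exists\bar X_0\,\theta,\tag{5}$$
with Boolean variables and quantifier-free $\theta$, is $\Sigma^p_{k+1}$-complete [18, 22]. These are already towers of order $k$.

*Unary sentences.* Let the blocks in (5) quantify over Boolean functions, and let $\theta$ be a quantified Boolean formula in which the functions are applied to Boolean variables. Truth of such formulas is $\Sigma^E_{k+1}$-complete [11, Proposition 2.3 and Lemma 3.10]; see also [15].

Let $r\ge1$ bound the arities of the functions. Add unary variables $B_1,\ldots,B_r$ to the outer block. Conjoin to its body the statement that, for every $x$ and $t\le r$, some $y$ differs from $x$ on $B_t$ and agrees with it on the other $B$'s. This holds exactly when all $2^r$ patterns occur.

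Now represent a Boolean variable $v$ by an individual variable, with truth value $B_1v$. Represent a function $f$ by a unary variable $F$, replacing $f(v_1,\ldots,v_s)$ by
$$\exists x\Big(Fx\wedge\bigwedge_{t\le s}(B_tx\Leftrightarrow B_1v_t)\Big).$$
Every value of $F$ represents a Boolean function, and every Boolean function is represented. We obtain an equivalent tower of polynomial size whose relation variables are unary.

*Arithmetic.* The last two cases use the finitely axiomatized theory $\mathrm{PA}^-$ of nonnegative parts of discretely ordered rings. Every model of it has $\mathbb N$ as an initial segment. A $\Pi_1$ formula with standard parameters that holds in such a model also holds in $\mathbb N$ [12, Chapter 2].

We represent addition and multiplication by their graphs. Binary variables suffice for this. Since $D^3$ injects into $D$, every ternary relation on $D$ has the form $\exists u(B_1ux\wedge B_2uy\wedge B_3uz)$.

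*Monodic sentences.* Write a $\Sigma^0_{k+1}$ sentence as
$$\exists m_k\neg\exists m_{k-1}\neg\cdots\neg\exists m_1\,\pi(m_1,\ldots,m_k),$$
where $\pi$ is $\Pi_1$. We represent $m_t$ by the size of a finite set $X_t$.

Let $\mathit{Fin}(X)$ say that no binary relation is an injection of $X$ into a proper subset of itself. This is the negation of a tower of order 0. Let $\pi^*$ be the tower of order 0 asserting that there are

- relations that make $D$ a model of $\mathrm{PA}^-$;
- elements $c_1,\ldots,c_k$ that satisfy $\pi$ in this model;
- bijections from each $X_t$ onto the set of elements less than $c_t$.

If $X_t$ is finite, then $c_t$ must be the standard number $|X_t|$, since a nonstandard element lies above infinitely many others. For finite sets, $\pi^*$ thus implies $\pi(|X_1|,\ldots,|X_k|)$. The converse follows by taking a copy of the standard model. Put
$$\psi_1=\exists X_1(\mathit{Fin}(X_1)\wedge\pi^*),\qquad \psi_{t+1}=\exists X_{t+1}(\mathit{Fin}(X_{t+1})\wedge\neg\psi_t).$$
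Then $\psi_k$ is a tower of order $k$ equivalent to the given sentence. Its stored variables are unary, and its inner variables are at most binary.

*Arbitrary sentences.* A $\Sigma^1_{k+1}$ sentence can be put in the form (5), with set variables and arithmetical $\theta$. Add binary variables for the arithmetic relations to the outer block. Conjoin to its body the axioms of $\mathrm{PA}^-$, and the statement that no proper subset of $D$ contains zero and is closed under successor. The latter is the negation of a tower of order 0, and it forces the model to be standard. The result is an equivalent tower of order $k$. Its inner variables are unary, and its stored variables are at most binary. ∎

Taking complements in Lemmas 5.1 and 5.3 gives the classification.

**Theorem 5.4.** Let $k\ge1$, and suppose that $n\ge2$ or $k=1$. Validity at depth at most $k$ is

(a) $\Pi^p_{k+1}$-complete for propositional sentences;

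(b) $\Pi^E_{k+1}$-complete for unary sentences;

(c) $\Pi^0_{k+1}$-complete for monodic sentences;

(d) $\Pi^1_{k+1}$-complete for arbitrary sentences.

### 5.3 Discussion

All our procedures and reductions are effective uniformly in $k$. This shows how far a completeness theorem can go.

**Corollary 5.5.** (a) Validity of unary sentences is decidable. It is not recursively enumerable if we allow either binary predicates or two free variables in modal subformulas.

(b) For $n\ge2$, validity of monodic sentences is many-one equivalent to true first-order arithmetic. Validity of arbitrary sentences is many-one equivalent to true second-order arithmetic.

(c) For $n\ge2$, no system with effective finitary rules and an analytical set of axioms is sound and complete for all sentences.

**Proof.** Parts (a) and (b) follow from the uniform versions of Lemmas 5.1 and 5.3. For (c), the theorems of such a system would form an analytical set. By Theorem 5.4(d), the valid sentences are hard for every level of the analytical hierarchy, which is strict. ∎

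Thus neither restriction in Theorem 3.8(b) can be dropped. With two or more agents, SO in Theorem 3.8(c) cannot be replaced by a set at any fixed level of the analytical hierarchy.

## 6 Conclusion

The circularity in the multi-agent version of Levesque's axiom disappears if we assert conceivability only for facts combined with knowledge bases. The resulting scheme captures the logic of Halpern and Lakemeyer. Its first-order version is complete outright for unary sentences, and complete relative to second-order logic in general.

Several questions remain. Our proofs use a fresh primitive proposition, so they do not settle completeness over a fixed finite vocabulary. We do not know whether the unary sentences have an equally simple axiomatization without relation variables. Finally, the monodic lower bound uses undecidable non-modal first-order logic. It would be useful to know which decidable fragments of that logic stay decidable when only knowing and one variable of quantifying-in are added.
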